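# The Sharp Threshold for Spectral Clustering under Uniform Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform edge sampling is the cheapest way to shrink a graph before spectral clustering. He, Drineas and Khanna showed that on a graph with structure ratio $\Upsilon(k)$ and condition number $\kappa=\lambda_n/\lambda_{k+1}$, a sample of $O(\kappa^2n\log n/\epsilon^2)$ edges keeps the spectral embedding within squared distance $k/\Upsilon(k)+O(k\epsilon\kappa)$ of the cluster indicators. We improve the error to $(1+\epsilon)^2k/\Upsilon(k)$ and determine the number of edges needed. For well-clustered $d$-regular graphs with $k$ fixed, $d\gg\log n$ and unnormalized eigenvalue $\lambda_{k+1}\to\infty$, there is a sharp threshold at $n\log n/(2h(\lambda_k/d))$ edges, where $h(a)=1-a+a\log a$. It depends on neither $\kappa$ nor $\epsilon$. The upper bound extends to irregular graphs in terms of the minimum degree. We also show that $O(n)$ uniform edges suffice if low-degree vertices are peeled off first, provided the graph is nearly regular and $\lambda_{k+1}\ge n^{\Omega(1)}$.

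## 1 Introduction

Spectral clustering embeds a graph by the bottom $k$ eigenvectors of its Laplacian, and the cost of computing them grows with the number of edges. Keeping a uniformly random subset of the edges reduces this cost and needs no preprocessing.

He, Drineas and Khanna [1] analyzed this procedure. Let $\mathbf C$ hold the normalized cluster indicators, and let $\tilde{\mathbf V}_{n-k}$ hold the top $n-k$ eigenvectors of the sampled Laplacian. Their main theorem uses at least of order $\kappa^2(1-k/\Upsilon(k))^{-2}\,n\log n/\epsilon^2$ edges and concludes that

$$\|\tilde{\mathbf V}_{n-k}\tilde{\mathbf V}_{n-k}^T\mathbf C\|_F^2\le k\Big(\frac1{\Upsilon(k)}+\frac{\epsilon}{1-\epsilon}\kappa\Big).\tag{1}$$

To make the second term comparable to the first, one needs $\kappa^4\Upsilon(k)^2n\log n$ edges. Moreover, $\kappa$ can be a power of $n$ even when the clusters are perfectly separated. This leaves a basic question.

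*How many uniformly sampled edges does spectral clustering actually need?*

We show that the answer is governed by degrees. The embedding fails when enough vertices have rescaled sampled degree below $\lambda_k$, because those vertices create spurious small eigenvalues. Under mild assumptions, nothing else goes wrong.

**Theorem 1.1** (Informal version of Theorems 4.4, 4.5 and 5.1). *Fix $k$. Let $G$ be $d$-regular with $d\gg\log n$, $\Upsilon(k)\ge8$ and $\lambda_{k+1}\to\infty$, where eigenvalues are those of the unnormalized Laplacian. Put*

$$q^*=\frac{n\log n}{2h(\lambda_k/d)},\qquad h(a)=1-a+a\log a .$$

1. *With $(1+o(1))q^*$ uniform edges, $\|\tilde{\mathbf V}_{n-k}\tilde{\mathbf V}_{n-k}^T\mathbf C\|_F^2\le(1+o(1))\,k/\Upsilon(k)$.*
2. *With $(1-o(1))q^*$ uniform edges, the sampled embedding is undetermined or misses the $k$-th eigenvector of $G$.*
3. *If $\lambda_{k+1}\ge n^{\Omega(1)}$ and $K$ is a large constant, then $O(Kn)$ uniform edges and a peeling step give error $O(k/\Upsilon(k)+ke^{-K/32})$.*

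The hypothesis $\lambda_{k+1}\to\infty$ allows any $\kappa=o(d)$. When $\Upsilon(k)\to\infty$ we have $q^*\sim\frac12n\log n$, which is the number of edges needed merely to touch every vertex.

**Technical Contributions.**

- *A multiplicative guarantee.* We bound the movement of the bottom eigenspace in terms of $\lambda_1+\dots+\lambda_k$. This improves both the error and the sample size in (1), with no regularity assumption (Theorem 4.3).
- *Concentration at the threshold.* The sampled Laplacian does not concentrate at $q^*$ edges. We show that it does after an explicit degree term is subtracted, and that the error is relative (Theorem 4.8). This yields the exact leading constant.
- *Linear sample size.* A small-set expansion argument shows that the low eigenvectors of the peeled sample are spread out. This removes the factor $\log n$ (Theorem 4.5).
- *Lower bounds.* Both logarithmic terms in our main theorem are necessary (Section 5).

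## 2 Related Work

**Clusterable Graphs and Spectral Clustering.** The structure ratio and the structure theorem are due to Peng, Sun and Zanetti [2], with refinements by Macgregor and Sun [3]. Sun and Zanetti [4] preserve the $(k+1)$-st normalized eigenvalue up to a constant, and the structure ratio up to $O(k)$, by degree-based sampling. On regular graphs their sampler is uniform and uses $\Theta(\kappa n\log n)$ edges, which is already fewer than [1]. It is the best earlier bound we know for arbitrary regular graphs. We remove its factor $\kappa$ and, with peeling, its factor $\log n$.

**Spectral Graph Sparsification.** Resistance sampling [5] and the construction of [6] preserve the whole spectrum with $O(n\log n/\epsilon^2)$ and $O(n/\epsilon^2)$ edges, but both process the entire graph. We use ridge leverage scores [7]. Our bound on them is a regularized form of an estimate of von Luxburg, Radl and Hein [8, Proposition 5]. From that work we take the idea of separating out the first step of the random walk.

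**Spectra of Random Subgraphs.** For general host graphs, Chung and Horn [9] give an additive estimate, which does not resolve small spectral gaps near the connectivity threshold. Sharp results are known for particular models:

- For $G(n,p)$, see [10, 11]. The function $h$ describes the algebraic connectivity in [11].
- For the two-block stochastic block model, Deng, Ling and Strohmer [12] separate $\lambda_2$ from $\lambda_3$ by comparing the minimum degree with $\lambda_2$. There $\kappa=O(1)$ and Weyl's inequality applies. We show that this criterion is necessary and sufficient for general regular hosts with unbounded $\kappa$.
- For powers of a cycle, Chakraborty, Luh and Singh [13] show that the random-walk gap survives up to a factor $1+o(1)$ above the connectivity threshold. They split vectors into block averages and fluctuations. Our splitting plays a similar role but needs no geometry. Their result also covers cycle powers with bounded $\lambda_2$, where our bound need not be sharp.

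Removing atypical vertices is a standard remedy in sparse random graphs [14, 15], percolated expanders [16] and the percolated hypercube [17]. Theorem 4.5 differs in using a constant average degree for arbitrary nearly regular hosts whose normalized gap may be polynomially small.

## 3 Background

Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices, $m$ edges, degrees $d_u$ and minimum degree $\delta\ge1$. Its Laplacian is $L=D-A=\sum_eb_eb_e^T$, where $b_e=\mathbf e_u-\mathbf e_v$ for $e=\{u,v\}$. The eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_i$. The matrices $\mathbf V_k$ and $\mathbf V_{n-k}$ hold the bottom $k$ and top $n-k$ eigenvectors. We assume $\lambda_{k+1}>0$ and write $\Lambda_k=\lambda_1+\dots+\lambda_k$.

**Expansion Constant.** For a partition $C_1,\dots,C_k$, let $c_i=\mathbf 1_{C_i}/\sqrt{|C_i|}$. Define

$$\rho=\min_{C_1,\dots,C_k}\max_i\,c_i^TLc_i=\min_{C_1,\dots,C_k}\max_i\frac{|E(C_i,V\setminus C_i)|}{|C_i|},\qquad\Upsilon(k)=\frac{\lambda_{k+1}}\rho .$$

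Let $\mathbf C=[c_1,\dots,c_k]$ come from an optimal partition. This normalization matches the unnormalized Laplacian and gives the inequality $c_i^TLc_i\le\rho$ on which [1] relies. On regular graphs, $\Upsilon(k)$ equals the usual ratio of normalized eigenvalue to conductance.

**Edge Sampling.** Each edge is kept independently with probability $p_e$. Its weight $w_e$ is $1/p_e$ if it is kept and $0$ otherwise. Put $\xi_e=w_e-1$ and $\tilde L=\sum_ew_eb_eb_e^T=\tilde D-\tilde A$. Tildes always refer to this weighted graph. Sampling is *uniform at rate $p$* if every $p_e=p$, and then the expected sample size is $pm$. We write

$$K=p\delta,\qquad\ell=\log(10n/\delta).$$

The function $h(a)=1-a+a\log a$ decreases from $1$ to $0$ on $[0,1]$. In $O(\cdot)$ statements the failure probability $\eta$ is a constant.

## 4 Results

The benchmark is the guarantee for the unsampled graph.

**Theorem 4.1** (Structure Theorem [2, 3]). *We have $\|\mathbf V_{n-k}^T\mathbf C\|_F^2\le k/\Upsilon(k)$. Moreover, $\Lambda_k\le k\rho$ and $\lambda_k\le2\rho$.*

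### 4.1 Sparsification of Well-Clustered Graphs

**Definition 4.2.** A sample is *$\epsilon$-faithful* if, for every choice of eigenbasis of $\tilde L$,

$$\|\tilde{\mathbf V}_{n-k}^T\mathbf V_k\|_F^2\le\epsilon^2\Lambda_k/\lambda_{k+1}.$$

We have $\|\tilde{\mathbf V}_{n-k}^T\mathbf C\|_F\le\|\tilde{\mathbf V}_{n-k}^T\mathbf V_k\|_F+\|\mathbf V_{n-k}^T\mathbf C\|_F$. By Theorem 4.1, an $\epsilon$-faithful sample therefore satisfies

$$\|\tilde{\mathbf V}_{n-k}\tilde{\mathbf V}_{n-k}^T\mathbf C\|_F^2\le(1+\epsilon)^2\frac k{\Upsilon(k)}.\tag{2}$$

Our first result needs only a gap between $\lambda_k$ and $\lambda_{k+1}$.

**Theorem 4.3** (Multiplicative Structure Preservation). *Let $\gamma,\epsilon,\eta\in(0,1]$ and suppose $\lambda_k\le(1-\gamma)\lambda_{k+1}$. Put $s=60\gamma^{-2}\big(\log\frac{2n}\eta+\frac1{\eta\epsilon^2}\big)$. If every edge $e=\{u,v\}$ has*

$$p_e\ge\min\Big\{1,\ \frac{2s}{\lambda_{k+1}},\ s\Big(\frac1{d_u}+\frac1{d_v}\Big)\Big(2+\frac1{\lambda_{k+1}}\Big)\Big\},$$

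*then the sample is $\epsilon$-faithful with probability at least $1-\eta$.*

When $\Upsilon(k)>k$, Theorem 4.1 lets us take $\gamma=1-k/\Upsilon(k)$. Since $2m\le n\lambda_n$, uniform sampling then achieves (2) with

$$O\big(\kappa\,(1-k/\Upsilon(k))^{-2}\,n\,(\log n+\epsilon^{-2})\big)$$

edges. This improves on (1) in both error and sample size. The main theorem finds the exact rate.

**Theorem 4.4** (Main result: Sharp Rate for Uniform Sampling). *For all $\gamma,\eta\in(0,1)$ there is $M=M(\gamma,\eta)$ such that the following holds. Let $\epsilon\in(0,1]$, suppose $\lambda_k\le(1-\gamma)\min\{\lambda_{k+1},\delta\}$, and sample uniformly at a rate $p\le1$ with*

$$p\delta\ \ge\ \max\Big\{\frac{(1+\gamma)\log n}{h(\lambda_k/\delta)},\ \ \frac{M\log(10n/\delta)}{\lambda_{k+1}},\ \ \frac M{\epsilon^2}\Big(1+\frac1{\lambda_{k+1}}\Big)\Big\}.\tag{3}$$

*Then with probability at least $1-\eta$ the sample is $\epsilon$-faithful, and so (2) holds.*

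If $\lambda_{k+1}\to\infty$ with $\gamma,\eta,\epsilon$ fixed, only the first term of (3) matters.

The gap hypothesis is mild. For regular graphs it holds for all $\gamma\le\frac12$ once $\Upsilon(k)\ge8$, because $\lambda_{k+1}\le2d$. For general graphs it holds for all $\gamma\le\frac12$ if $\Upsilon(k)\ge12$ and no cluster is a single vertex. Indeed, splitting off a vertex of degree $\delta$ and applying Theorem 4.1 with $k+1$ parts gives $\lambda_{k+1}\le2(2\rho+\delta)$, so $\rho\le\delta/4$.

Low-degree vertices are the obstruction, so one can hope to do better by removing them. The *$j$-core* of a graph is its largest induced subgraph of minimum degree at least $j$. It is found in linear time by repeatedly deleting vertices of smaller degree.

**Theorem 4.5** (Linear Sample Size). *For all $\alpha,\eta\in(0,1)$ there is $M=M(\alpha,\eta)$ such that the following holds. Suppose all degrees lie in $[\delta,\delta/\alpha]$ and $\lambda_{k+1}\ge n^\alpha$. Draw independent uniform samples $H_1,H_2$ at a rate $p\le 1$ with $K=p\delta\ge M$. Let $U$ be the vertex set of the $(K/8)$-core of $H_1$, and put*

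$$L'=p^{-1}\big(L_{H_1[U]}+L_{H_2[U]}\big).$$

*Let $\mathbf W$ hold the bottom $\min\{k,|U|\}$ eigenvectors of $L'$, extended by zero outside $U$. Then with probability at least $1-\eta$,*

$$\|(I-\mathbf W\mathbf W^T)\mathbf C\|_F^2\le Mk\Big(\frac1{\Upsilon(k)}+e^{-K/32}\Big).$$

The expected number of edges is at most $Kn/\alpha$. The order $n$ is optimal, since $o(n)$ edges leave almost every vertex unseen.

*Proof idea.* Write a vector as $x=y+z$, where $y_u$ is the average of $x$ over the neighbors of $u$. Averaging spreads $y$ out, so each edge has tiny leverage on it. The remainder $z$ is small, with $z^TDz\le2x^TLx$, so an additive bound on the adjacency matrix is accurate enough for it. Only the fluctuation of the degrees survives. The vertices where it is large are locally sparse, so we can separate them from the rest of the graph. Each then acts like an eigenvalue equal to its sampled degree. Full proofs are in Appendix A.

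### 4.2 Bounding Regularized Effective Resistances

Fix $\mu>0$. Put $Q=L+\mu I$ and $P=D^{-1}A$, and define

$$R_\mu(e)=b_e^TQ^{-1}b_e,\qquad g_e=Q^{-1/2}P^Tb_e,\qquad\Sigma=\sum_eg_eg_e^T .$$

For $x\in\mathbb R^V$ we write

$$y=Px,\qquad z=x-y=D^{-1}Lx,\qquad q=x^TQx.\tag{4}$$

Note that $b_e^Ty=g_e^TQ^{1/2}x$.

**Lemma 4.6.** *For every $x$ and every edge $e=\{u,v\}$:*

1. $z^TDz\le2x^TLx$;
2. $\|g_e\|^2\le2/(\delta\mu)$, $\ \Sigma\preceq I$, *and* $\operatorname{tr}\Sigma\le n/\delta$;
3. $R_\mu(e)\le\min\{2/\mu,\ (1/d_u+1/d_v)(2+1/\mu)\}$.

The next lemma turns eigenvalue bounds into faithfulness. It is a residual bound in the style of Davis and Kahan [18], measured in the norm given by $Q^{-1}$. Its hypotheses need only constant accuracy, which is why $\epsilon^{-2}$ multiplies no logarithm in our theorems.

**Lemma 4.7.** *Let $\Xi=\|Q^{-1/2}(\tilde L-L)\mathbf V_k\|_F^2$. Then*

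$$\mathbb E\,\Xi\le\Lambda_k\max_{e:\,p_e<1}R_\mu(e)/p_e .$$

*Suppose $\beta_1,\beta_2>0$ satisfy $\lambda_k+\beta_1\mu\le\min\{\mu,\tilde\lambda_{k+1}\}$ and $\tilde L+\mu I\succeq\beta_2Q$. Then*

$$\|\tilde{\mathbf V}_{n-k}^T\mathbf V_k\|_F^2\le\frac{4\,\Xi}{\beta_1^2\beta_2^2\mu}.$$

### 4.3 Matrix Concentration at the Threshold

From now on sampling is uniform. In the notation (4), let $\mathcal E_\mu$ be the least number such that

$$\big|x^T\tilde Lx-x^TLx-z^T(\tilde D-D)z\big|\le\mathcal E_\mu\,q\qquad\text{for all }x .$$

**Theorem 4.8** (Concentration up to Degrees). *There is an absolute constant $M_0$ with the following property. If $K\ge\log n$ and $\zeta^2:=(1+\ell/\mu)/K\le\frac12$, then $\mathbb E\,\mathcal E_\mu\le M_0\zeta$.*

For $K\asymp\log n$ and $\mu\to\infty$ this bound tends to zero. A direct matrix Chernoff bound gives only $\sqrt{\log n/K}$, which does not.

It remains to handle the degree term. For $t\in(0,1)$ let $B_t=\{u:\tilde d_u<(1-t)d_u\}$. Call $B_t$ *sparse* if every vertex $v$ satisfies

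$$|\{u\in B_t:u\sim v\}|\le t^2d_v\qquad\text{and}\qquad\sum_{u\in B_t,\,u\sim v}\frac1{d_u}\le t^2\Big(1+\sum_{u\sim v}\frac1{d_u}\Big).\tag{5}$$

Here $\sim$ denotes adjacency in $G$.

**Lemma 4.9.** *If $e^{-t^2K/4}\le t^2/2$, then $B_t$ is sparse with probability at least $1-2ne^{-t^4K\delta/16}$.*

**Lemma 4.10.** *Let $\mu\le\min\{\lambda_{k+1},\delta\}$, $0<a\le1$ and $0<t\le a/10$. Suppose that $\mathcal E_\mu\le t$, that $\tilde D\succeq aD$, and that $B_t$ is sparse. Then*

$$\tilde L+\mu I\succeq\frac a2Q\qquad\text{and}\qquad\tilde\lambda_{k+1}\ge\min\{\mu,a\delta\}-\frac{44t}a\mu .$$

## 5 Lower Bounds and an Example

The first term of (3) is exact, graph by graph, on regular graphs.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$. Let $G$ range over any sequence of $d$-regular graphs with $d/\log n\to\infty$, $k=n^{o(1)}$ and $\lambda_k\le(1-\gamma)d$. Suppose $pd\le(1-\gamma)\log n/h(\lambda_k/d)$. Then with probability $1-o(1)$ there is an eigenbasis of $\tilde L$ for which $\|\tilde{\mathbf V}_{n-k}^Tv_k\|^2\ge1-o(1)$.*

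The choice of eigenbasis matters only when $\tilde\lambda_k=\tilde\lambda_{k+1}$, in which case the embedding is undetermined.

Up to constants, the second term of (3) matters only when $\lambda_{k+1}\le1$. In that range it is necessary for every algorithm.

**Theorem 5.2.** *Let $N\ge3$, $\delta\ge1$ and $1\le j\le\delta+1$ be integers, and put $n=(N+1)(\delta+1)$. There are $N$ isomorphic graphs on $n$ vertices with minimum degree $\delta$, $\Upsilon(2)=\infty$ and $\frac j{2(\delta+1)}\le\lambda_3\le\frac j{\delta+1}$, with the following property. Choose one of them at random and sample it at a rate $p\le\frac12$ with $p\delta\le\log N/(16\lambda_3)$. Then any algorithm that sees only the sample outputs an orthonormal $\mathbf W\in\mathbb R^{n\times2}$ with $\|(I-\mathbf W\mathbf W^T)\mathbf C\|_F^2\le\frac15$ with probability at most $N^{-1/2}$.*

**Example.** Take two copies of the $r$-th power of a cycle on $n/2$ vertices, with $r=\lfloor n^{3/4}\rfloor$, and join corresponding vertices by an edge. Then $m\asymp n^{7/4}$, $\rho\le1$, $\lambda_3\asymp r^3/n^2\asymp n^{1/4}$ and $\kappa\asymp n^{1/2}$. For $k=2$ the guarantees compare as follows.

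| Result | Number of edges |
|---|---|
| He, Drineas and Khanna [1] | $\Omega(n^2\log n)$, which exceeds $m$ |
| Sun and Zanetti [4] | $\Theta(n^{3/2}\log n)$ |
| Theorems 4.4 and 5.1 | $(\frac12+o(1))\,n\log n$, and this is sharp |
| Theorem 4.5 (with peeling, any fixed error) | $O(n)$ |

## 6 Conclusion and Future Work

For regular graphs with $d\gg\log n$ and $\lambda_{k+1}\to\infty$, the uniform sampling threshold for spectral clustering is the point at which the rescaled minimum degree passes $\lambda_k$. The condition number plays no role. Peeling lowers the sample size to $O(n)$ when $\lambda_{k+1}$ is polynomially large.

Several questions remain. For irregular graphs, the logarithmic terms of (3) are optimal only in the worst case, and the threshold for a given graph should involve its whole degree sequence. Our constants depend polynomially on $1/\eta$. We do not know how far the hypothesis $\lambda_{k+1}\ge n^\alpha$ in Theorem 4.5 can be weakened, or whether the factor $M$ in its error can be brought close to $1$.

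## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Summing $\lambda_{k+1}\|\mathbf V_{n-k}^Tc_i\|^2\le c_i^TLc_i\le\rho$ over $i$ gives the first claim. Ky Fan's principle gives $\Lambda_k\le\operatorname{tr}(\mathbf C^TL\mathbf C)\le k\rho$. For $x=\sum_ia_i\mathbf 1_{C_i}$,

$$x^TLx\le2\sum_ia_i^2|E(C_i,V\setminus C_i)|\le2\rho\|x\|^2 ,$$

so $\lambda_k\le2\rho$ by the Courant–Fischer theorem. ∎

### A.2 Proof of Theorem 4.3

Take $\mu=\lambda_{k+1}$. By Lemma 4.6(3), $R_\mu(e)/p_e\le1/s$ whenever $p_e<1$. The matrices $X_e=-\xi_eQ^{-1/2}b_eb_e^TQ^{-1/2}$ therefore satisfy $\|X_e\|\le1/s$ and $\sum_e\mathbb EX_e^2\preceq I/s$. By Theorem B.2,

$$\tilde L\succeq L-\tfrac\gamma4Q$$

except with probability $ne^{-s\gamma^2/40}\le\eta/2$.

On this event $\tilde\lambda_{k+1}\ge(1-\gamma/2)\mu$, so Lemma 4.7 applies with $\beta_1=\gamma/2$ and $\beta_2=3/4$. By Markov's inequality, $\Xi\le2\Lambda_k/(\eta s)$ except with probability $\eta/2$. Hence

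$$\|\tilde{\mathbf V}_{n-k}^T\mathbf V_k\|_F^2\le\frac{60}{\gamma^2\eta s}\cdot\frac{\Lambda_k}\mu\le\epsilon^2\frac{\Lambda_k}{\lambda_{k+1}}.\qquad∎$$

### A.3 Proof of Theorem 4.4

Since $n>\delta\ge K\ge M$, we may assume that $n$, $\delta$ and $K$ are large in terms of $\gamma$ and $\eta$.

**Choice of $\mu$.** Take $\mu=\min\{\lambda_{k+1},\delta\}$. The matrix $(L-\lambda_kI)(L-\lambda_{k+1}I)$ is positive semidefinite. Its diagonal entry at a vertex of degree $\delta$ is $\delta+(\delta-\lambda_k)(\delta-\lambda_{k+1})$. As $\delta-\lambda_k\ge\gamma\delta$, this gives $\lambda_{k+1}\le\delta+1/\gamma\le2\delta$. Thus $\mu\ge\lambda_{k+1}/2$.

**Choice of $a$ and $t$.** Put $a_0=\lambda_k/\delta\le1-\gamma$. The function $h$ is uniformly continuous on $[0,1]$, and $h(a_0)\ge h(1-\gamma)>0$. So there is $\beta=\beta(\gamma)\in(0,\gamma/4]$ such that $a=a_0+2\beta$ satisfies

$$(1+\gamma)h(a)\ge(1+\gamma/2)h(a_0).$$

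Put $t=\beta^2/22$, so that $t\le a/10$ and $44t/a\le\beta$.

**Four events.** For large $M$, each of the following fails with probability at most $\eta/4$.

1. $\tilde D\succeq aD$. By Theorem B.1 and (3), the failure probability is at most $ne^{-Kh(a)}\le n^{-\gamma/2}$.
2. $\mathcal E_\mu\le t$. We have $K\ge\log n$ and $\zeta^2\le3/M$, so Theorem 4.8 and Markov's inequality apply.
3. $B_t$ is sparse. This follows from Lemma 4.9, since $K\delta\ge M\log n$.
4. $\Xi\le16\epsilon^2\Lambda_k/(\eta M)$. Lemma 4.6(3) gives $R_\mu(e)/p\le\frac4K(1+1/\lambda_{k+1})\le4\epsilon^2/M$, so Lemma 4.7 and Markov's inequality apply.

**Conclusion.** Suppose all four hold. Since $\min\{\mu,a\delta\}\ge\lambda_k+2\beta\mu$, Lemma 4.10 gives

$$\tilde\lambda_{k+1}\ge\lambda_k+\beta\mu,\qquad\tilde L+\mu I\succeq\beta Q .$$

Lemma 4.7 with $\beta_1=\beta_2=\beta$ now yields

$$\|\tilde{\mathbf V}_{n-k}^T\mathbf V_k\|_F^2\le\frac{128}{\beta^4\eta M}\,\epsilon^2\frac{\Lambda_k}{\lambda_{k+1}}.$$

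Take $M\ge128/(\beta^4\eta)$. ∎

### A.4 Proof of Theorem 4.5

Put $\mu=\lambda_{k+1}$. Then $n^\alpha\le\mu\le2\delta/\alpha$. As before, $n$ and $K$ may be assumed large in terms of $\alpha$ and $\eta$. Call an event *likely* if it fails with probability at most $\eta/10$ when $M$ is large. We use seven such events.

**Step 1: the deleted vertices lie in a set with independent memberships.** Using Euler tours, orient $G$ so that each $u$ has out-degree at least $\lfloor d_u/2\rfloor$. Order the vertices and run the following process on $H_1$: while some remaining vertex has fewer than $K/8$ sampled out-edges to remaining vertices, delete the first such vertex. The survivors induce a subgraph of minimum degree at least $K/8$, so they lie in $U$.

For each $u$, list its out-edges in $G$ in the order in which their heads are deleted, followed by the other out-edges in a fixed order. Let $\omega_u$ be the binary string recording which edges of this list are sampled.

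The strings determine the process. Indeed, when $i$ out-neighbors of $u$ have been deleted, the number of sampled edges from $u$ to remaining vertices is the number of ones of $\omega_u$ after position $i$. So the strings determine the lists, and hence $H_1$. Thus $H_1\mapsto(\omega_u)_u$ is a bijection of $\{0,1\}^m$ that preserves the number of ones. It follows that the bits of the strings are independent Bernoulli$(p)$ variables.

Let $T^*$ be the set of $u$ for which the last $\lceil\delta/4\rceil$ bits of $\omega_u$ contain fewer than $K/8$ ones. Vertices belong to $T^*$ independently, each with probability at most $e^{-K/32}$. By Theorem B.1, the event

$$\text{every vertex has at most }\delta/20\text{ neighbors in }T^*\tag{6}$$

fails with probability at most $n2^{-\delta/20}$, so it is likely.

Under (6), every deleted vertex lies in $T^*$. Otherwise consider the first deleted vertex outside $T^*$. It has lost at most $\delta/20$ out-neighbors, so its last $\lceil\delta/4\rceil$ bits all refer to remaining vertices, and it cannot be deleted. Hence $T:=V\setminus U\subseteq T^*$.

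**Step 2: $G[U]$ keeps its gap.** Let $Y_u=\mathbf 1[u\in T^*]\sum_{e\ni u}g_eg_e^T$. These matrices are independent. By Lemma 4.6, $\|Y_u\|\le2/(\alpha\mu)$ and $\sum_u\mathbb EY_u\preceq2e^{-K/32}\Sigma$. Apply Lemma B.5 and (13) to the matrices $\alpha\mu Y_u/2$. This gives

$$\mathbb E\Big\|\sum_uY_u\Big\|\le6e^{-K/32}+\frac{2\ell}{\alpha\mu},$$

so it is likely that $\|\sum_uY_u\|\le1/10$.

By (6), the submatrix $L_{TT}$ is strictly diagonally dominant. So each $x'\in\mathbb R^U$ has a unique extension $x\in\mathbb R^V$, linear in $x'$, with $z=0$ on $T$ in the notation (4). The edges meeting $T$ then contribute

$$\sum_{e\cap T\ne\emptyset}(b_e^Tx)^2\le2\sum_{e\cap T\ne\emptyset}(b_e^Ty)^2+2\sum_{v\in U}\frac\delta{20}z_v^2\le\frac q5+\frac q5 .$$

If $\mathbf V_k^Tx=0$, then $q\le2x^TLx$, so the edges inside $U$ contribute at least $x^TLx/5$. Writing $L_U=L_{G[U]}$, we obtain a subspace $\mathcal X\subseteq\mathbb R^U$ of codimension at most $k$ on which

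$$x'^TL_Ux'\ge\mu\|x'\|^2/5.\tag{7}$$

**Step 3: the low eigenvectors of the core are spread out.** Put $s=\delta n^{-\alpha/4}\ge1$ and $r=\lceil K/100\rceil$. The probability that some set of $j\le s$ vertices spans at least $rj$ edges of $H_1$ is at most

$$\sum_{1\le j\le s}n^j\Big(\frac{ejp}{2r}\Big)^{rj}\le\sum_{j\ge1}\big(n(50e\,n^{-\alpha/4})^r\big)^j .$$

So it is likely that there is no such set. Every subgraph of $H_1$ on at most $s$ vertices is then $2r$-degenerate, and has an orientation with out-degrees at most $2r$.

Let $L_1=p^{-1}L_{H_1[U]}$, and let $f\in\mathbb R^U$ have support of size at most $s$. For an edge $u\to v$ inside the support, use $(f_u-f_v)^2\ge\frac12(f_u^2+f_v^2)-\frac32f_u^2$. An edge leaving the support at $u$ contributes $f_u^2$. Degrees in the core are at least $K/8$, so

$$f^TL_1f\ge p^{-1}(K/16-3r)\|f\|^2\ge\nu\|f\|^2,\qquad\nu:=\delta/40.\tag{8}$$

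We now use the truncation argument from the spectral profile method [19]. For $u\in U$, the vector $f_t=e^{-tL_1}\mathbf e_u$ is a probability vector. Its truncation $f'=(f_t-1/s)_+$ has support of size at most $s$. It also satisfies $f'^TL_1f'\le f_t^TL_1f_t$ and $\|f'\|^2\ge\|f_t\|^2-2/s$. By (8),

$$\frac d{dt}\|f_t\|^2\le-2\nu\big(\|f_t\|^2-2/s\big),\qquad\text{so}\qquad\|f_t\|^2\le e^{-2\nu t}+2/s .$$

Let $\Pi$ project onto the eigenvectors of $L_1$ with eigenvalue at most $\alpha\nu/4$. Choosing $2\nu t=\log s$ gives

$$\|\Pi\mathbf e_u\|^2\le s^{\alpha/4}\|f_t\|^2\le3n^{\alpha/2}/\delta.\tag{9}$$

**Step 4: the second sample controls this subspace.** Condition on $H_1$. Equip $\mathcal Y=\mathcal X\cap\operatorname{range}\Pi$ with the inner product defined by $L_U$, and use orthonormal coordinates on it. For each edge $e$ of $G[U]$, let $\phi_e\in\mathcal Y$ represent the functional $f\mapsto b_e^Tf$. Then $\sum_e\phi_e\phi_e^T=I$. By (7) and (9),

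$$\frac{\|\phi_e\|^2}p\le\frac{60n^{\alpha/2}}{K\mu}\le\tau:=n^{-\alpha/2}.$$

Let $w_e$ be the weights of $H_2$. By Theorem B.2 it is likely that $\sum_ew_e\phi_e\phi_e^T\succeq\frac34I$.

For the analysis we discard large stars. Let $N_u$ be the number of out-edges of $u$ in $H_2[U]$, in the orientation of Step 1. Put $K'=K/\alpha\ge\mathbb EN_u$ and

$$Y'_u=\mathbf 1[N_u>8K']\sum_{e\text{ out of }u}w_e\phi_e\phi_e^T .$$

These matrices are independent, and $\|Y_u'/\tau\|\le N_u$. For each out-edge $e$ of $u$,

$$\mathbb E\big[w_e\,e^{N_u}\mathbf 1[N_u>8K']\big]\le e^{-8K'}\,\mathbb E[w_e\,e^{2N_u}]\le e^{-8K'+2+(e^2-1)K'}\le e^{2-K}.$$

Lemma B.5 and (13), applied to $Y'_u/\tau$, give $\mathbb E\|\sum_uY_u'\|\le e^{2-K}+\tau\log(10n)$. So this norm is likely at most $1/8$. The same holds with in-edges in place of out-edges.

Remove from $H_2[U]$ all out-stars and in-stars with more than $8K'$ edges. Let $L_2$ be $p^{-1}$ times the Laplacian of what remains. The remaining degrees are at most $16K'$, so

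$$\|L_2\|\le32\delta/\alpha,\qquad f^TL_2f\ge\tfrac12f^TL_Uf\ge\tfrac\mu{10}\|f\|^2\quad\text{for }f\in\mathcal Y .$$

**Step 5: conclusion.** Let $x\in\mathbb R^U$ satisfy $f:=\Pi x\in\mathcal X$. This is a condition of codimension at most $k$. We have

$$\tfrac\mu{10}\|f\|^2\le2x^TL_2x+\tfrac{64\delta}\alpha\|x-f\|^2,\qquad\tfrac{\alpha\delta}{160}\|x-f\|^2\le x^TL_1x .$$

Combine these with $\|x\|^2=\|f\|^2+\|x-f\|^2$, $\mu\le2\delta/\alpha$ and $L_1+L_2\preceq L'$. The result is $\mu\|x\|^2\le2^{17}\alpha^{-2}x^TL'x$. So every eigenvalue of $L'$ after the $k$-th is at least $2^{-17}\alpha^2\mu$. Consequently,

$$\|(I-\mathbf W\mathbf W^T)c_i\|^2\le\frac{|C_i\cap T^*|}{|C_i|}+\frac{2^{17}}{\alpha^2\mu p}\,c_i^T(L_{H_1}+L_{H_2})c_i .$$

The right side has unconditional expectation at most $e^{-K/32}+2^{18}\alpha^{-2}/\Upsilon(k)$. Sum over $i$ and apply Markov's inequality. ∎

### A.5 Proof of Lemma 4.6

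Let $N=D^{-1/2}AD^{-1/2}$. Its spectrum lies in $[-1,1]$.

(1) We have $z^TDz=x^TD^{1/2}(I-N)^2D^{1/2}x$, and $(I-N)^2\preceq2(I-N)$.

(2) Row $u$ of $P$ is nonnegative and has squared norm $1/d_u$. Hence $\|P^Tb_e\|^2\le\sigma_e:=1/d_u+1/d_v$, which gives the bound on $\|g_e\|^2$. Put $F=(I-N)^{1/2}D^{1/2}Q^{-1/2}$. Then $\|F\|\le1$ and $\Sigma=F^TN^2F$. So $\Sigma\preceq I$ and

$$\operatorname{tr}\Sigma\le\operatorname{tr}N^2=\sum_u\sum_{v\sim u}\frac1{d_ud_v}\le\frac n\delta .$$

(3) The bound $2/\mu$ follows from $Q\succeq\mu I$. For the other bound, Cauchy–Schwarz gives

$$|b_e^Tx|\le|b_e^Tz|+|b_e^TPx|\le\sqrt{\sigma_e}\big(\sqrt{2x^TLx}+\|x\|\big)\le\sqrt{\sigma_e(2+1/\mu)\,q}.$$

Finally, $R_\mu(e)=\max_{x\neq 0}(b_e^Tx)^2/q$. ∎

### A.6 Proof of Lemma 4.7

The $\xi_e$ are independent and centered, so

$$\mathbb E\,\Xi=\sum_{i\le k}\sum_e\frac{1-p_e}{p_e}R_\mu(e)(b_e^Tv_i)^2 .$$

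The first claim follows because $\sum_e(b_e^Tv_i)^2=\lambda_i$.

For the second, fix $i\le k$ and let $x=\tilde{\mathbf V}_{n-k}\tilde{\mathbf V}_{n-k}^Tv_i$. The ratio $(\lambda-\lambda_k)/(\lambda+\mu)$ increases with $\lambda$, and it is at least $\beta_1/2$ at $\lambda=\lambda_k+\beta_1\mu$. Therefore

$$\frac{\beta_1\beta_2}2x^TQx\le\frac{\beta_1}2x^T(\tilde L+\mu I)x\le x^T(\tilde L-\lambda_iI)x=x^T(\tilde L-\lambda_iI)v_i=x^T(\tilde L-L)v_i .$$

By Cauchy–Schwarz,

$$\mu\|x\|^2\le x^TQx\le4(\beta_1\beta_2)^{-2}\|Q^{-1/2}(\tilde L-L)v_i\|^2 .$$

Sum over $i$. ∎

### A.7 Proof of Theorem 4.8

Expanding $x=y+z$ gives

$$x^T(\tilde L-L)x-z^T(\tilde D-D)z=y^T(\tilde L-L)y+2z^T(\tilde L-L)y-z^T(\tilde A-A)z .$$

By Lemma 4.6(1), $\mathcal E_\mu\le Z_1+2\sqrt2Z_2+2Z_3$, where

$$Z_1=\Big\|\sum_e\xi_eg_eg_e^T\Big\|,\quad Z_2=\Big\|\sum_e\xi_eD^{-1/2}b_eg_e^T\Big\|,\quad Z_3=\|D^{-1/2}(\tilde A-A)D^{-1/2}\| .$$

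Put $\tau=2/(K\mu)$. Then $\|g_e\|^2/p\le\tau$ and $\tau\ell\le2\zeta^2\le1$. We show that each $\mathbb EZ_i$ is $O(\zeta)$.

**The term $Z_1$.** Let $\theta=\sqrt{\ell/\tau}$ and $X_e=\pm\theta\xi_eg_eg_e^T$, with the same sign for all $e$. Then $\|X_e\|\le\theta\tau\le1$, so

$$\mathbb Ee^{X_e}-I\preceq\mathbb EX_e^2\preceq\theta^2\tau g_eg_e^T .$$

Lemma B.5 with $S=\Sigma$, applied for both signs, gives $\mathbb EZ_1\le2(\theta\tau+\ell/\theta)=4\sqrt{\tau\ell}$.

**Two preliminaries.** Let $\Delta=\max\{1,\max_u\tilde d_u/d_u\}$. We have

$$\mathbb Ee^{K\tilde d_u/d_u}\le\exp\big(pd_u(e^{\delta/d_u}-1)\big)\le e^{(e-1)K}.$$

By Jensen's inequality, $\mathbb E\Delta\le e-1+\log(n+1)/K\le4$.

Next, let $\chi_e$ be independent standard Gaussians. The usual symmetrization inequality states that for fixed matrices $F_e$,

$$\mathbb E\Big\|\sum_e\xi_eF_e\Big\|\le\sqrt{2\pi}\;\mathbb E\Big\|\sum_e\chi_ew_eF_e\Big\|.\tag{10}$$

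**The term $Z_3$.** Apply (10) and condition on the sample. The Gaussian matrix has entries $\chi_{uv}w_{uv}/\sqrt{d_ud_v}$. In the notation of Theorem B.3, $\sigma^2\le\Delta/K$ and $\sigma_*\le1/K$. Hence

$$\mathbb EZ_3=O\big(K^{-1/2}+\sqrt{\log n}/K\big)=O(K^{-1/2}).$$

**The term $Z_2$.** Apply (10), condition on the sample, and split each $b_e$ into its head and its tail. This expresses the matrix as a difference of two matrices, each with independent rows. We bound the first in the manner of Rudelson's inequality [20]; the second is treated identically. Its rows are

$$r_u=d_u^{-1/2}\sum_{e\text{ with head }u}\chi_ew_eg_e .$$

Each $r_u$ is a centered Gaussian vector with some covariance $\Gamma_u$. Put $\tilde\Sigma=\sum_ew_eg_eg_e^T$. Since $w_e^2=w_e/p$,

$$\operatorname{tr}\Gamma_u\le\tau\Delta,\qquad\sum_u\Gamma_u\preceq\tilde\Sigma/K .$$

Now take $\theta=1/(4\tau\Delta)$. Then $\det(I-2\theta\Gamma_u)\ge1-2\theta\operatorname{tr}\Gamma_u\ge\frac12$. By (13) and a Gaussian integral,

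$$\mathbb E_\chi e^{\theta r_ur_u^T}-I\preceq\theta\,\mathbb E_\chi\big[e^{\theta\|r_u\|^2}r_ur_u^T\big]=\theta\,\frac{\Gamma_u(I-2\theta\Gamma_u)^{-1}}{\sqrt{\det(I-2\theta\Gamma_u)}}\preceq3\theta\Gamma_u .$$

Apply Lemma B.5 with $S=\tilde\Sigma$, noting that $\|\tilde\Sigma\|\le1+Z_1$:

$$\mathbb E_\chi\Big\|\sum_ur_ur_u^T\Big\|\le\frac{3(1+Z_1)}K+4\tau\Delta\log(8+2\operatorname{tr}\tilde\Sigma).$$

Take square roots and average over the sample. We have $\mathbb EZ_1\le4$, $\mathbb E\Delta\le4$ and, by Jensen's inequality, $\mathbb E\log(8+2\operatorname{tr}\tilde\Sigma)\le\ell$. By Cauchy–Schwarz, the matrix with rows $r_u$ has expected norm at most $\sqrt{15/K}+4\sqrt{\tau\ell}=O(\zeta)$. ∎

### A.8 Proof of Lemma 4.9

By Theorem B.1, each vertex lies in $B_t$ with probability at most $\pi_0=e^{-t^2K/2}$. Fix weights $\omega_u\in[0,1/\delta]$ and put $\theta=t^2K\delta/8$. Theorem B.4 gives

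$$\mathbb E\exp\Big(\theta\sum_{u\in B_t}\omega_u\Big)\le\prod_u\big(1+\pi_0(e^{2\theta\omega_u}-1)\big)^{1/2}\le\exp\Big(\theta\pi_0e^{2\theta/\delta}\sum_u\omega_u\Big).$$

Here $\pi_0e^{2\theta/\delta}=e^{-t^2K/4}\le t^2/2$. By Markov's inequality,

$$\sum_{u\in B_t}\omega_u\le\frac{t^2}2\Big(1+\sum_u\omega_u\Big)$$

except with probability $e^{-\theta t^2/2}$. For each $v$, apply this with $\omega_u=\mathbf 1[u\sim v]/d_v$ and with $\omega_u=\mathbf 1[u\sim v]/d_u$. ∎

### A.9 Proof of Lemma 4.10

Write $B=B_t$, and let $y_B,z_B$ be the restrictions of $y,z$ to $B$, extended by zero. Put $\hat x=x-z_B$. This vector depends linearly on $x$. It equals $y$ on $B$ and $x$ elsewhere. We show that $\hat x$ and $z_B$ are nearly orthogonal in both energy and norm.

**Energy.** Since $Lx=Dz$,

$$x^TLx=\hat x^TL\hat x+z_B^TDz_B+z_B^TAz_B .$$

By (5) and Lemma 4.6(1), $|z_B^TAz_B|\le t^2z_B^TDz_B\le2tq$. The hypotheses on $\mathcal E_\mu$ and $\tilde D$, together with the definition of $B$, give

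$$x^T\tilde Lx\ge x^TLx-(1-a)z_B^TDz_B-3tq .$$

Combining these in two ways, we obtain

$$x^T\tilde Lx\ge\hat x^TL\hat x+a\,z_B^TDz_B-5tq\qquad\text{and}\qquad x^T\tilde Lx\ge a\,x^TLx-5tq.\tag{11}$$

The second inequality gives $\tilde L+\mu I\succeq(a-5t)Q\succeq\frac a2Q$.

**Norm.** By Jensen's inequality and then (5),

$$\|y_B\|^2\le\sum_vx_v^2\sum_{u\in B,\,u\sim v}\frac1{d_u}\le t^2\Big(\|x\|^2+\sum_u\frac1{d_u}\sum_{v\sim u}x_v^2\Big).$$

Using $x_v^2\le2x_u^2+2(x_u-x_v)^2$ and $\mu\le\delta$, we get

$$\|y_B\|^2\le t^2\big(3\|x\|^2+4x^TLx/\delta\big)\le4t^2q/\mu .$$

Also $\|z_B\|^2\le2q/\mu$. Hence

$$\|x\|^2=\|\hat x\|^2+\|z_B\|^2+2y_B^Tz_B\le\|\hat x\|^2+\|z_B\|^2+6tq/\mu.\tag{12}$$

**Conclusion.** Let $x$ be a unit vector with $\mathbf V_k^T\hat x=0$. This is a condition of codimension at most $k$, and it implies $\hat x^TL\hat x\ge\mu\|\hat x\|^2$. By (11) and (12),

$$x^T\tilde Lx\ge\min\{\mu,a\delta\}-11tq .$$

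If $x^T\tilde Lx\ge\mu$, the desired lower bound is immediate. Otherwise $q\le\frac2a(x^T\tilde Lx+\mu)\le4\mu/a$, and it follows from the last display. Now apply the Courant–Fischer theorem. ∎

### A.10 Proof of Theorem 5.1

Put $a_0=\lambda_k/d$. Here $K=pd=O(\log n)$ and $p\to0$. For $a\ge0$, let $X_a$ count the vertices with $\tilde d_u\le ad$. Theorem B.4 gives

$$\mathbb Ee^{-X_a}\le\exp\big(-\tfrac12(1-e^{-2})\,\mathbb EX_a\big).$$

So $X_a\ge\mathbb EX_a/4$ with probability $1-o(1)$ whenever $\mathbb EX_a\to\infty$.

**Case 1: $K\le(1-\gamma/2)\log n$.** Then $\mathbb EX_0=n(1-p)^d\ge n^{\gamma/2-o(1)}$. So with probability $1-o(1)$ there are more than $k$ isolated vertices. The kernel of $\tilde L$ then has dimension greater than $k$, and $\tilde{\mathbf V}_k$ can be chosen orthogonal to $v_k$.

**Case 2: $K>(1-\gamma/2)\log n$.** Then $h(a_0)<(1-\gamma)/(1-\gamma/2)$, so $a_0$ is bounded below in terms of $\gamma$. By uniform continuity there is $\beta=\beta(\gamma)\in(0,a_0/2]$ such that $a=a_0-\beta$ satisfies $Kh(a)\le(1-\gamma/2)\log n$. With $j=\lfloor aK\rfloor$, Stirling's formula gives

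$$\mathbb EX_a\ge n\frac{((d-j)p)^j}{j!}(1-p)^d=ne^{-K(h(a)+o(1))}\ge n^{\gamma/2-o(1)}.$$

The vertices counted by $X_a$ have $O(\log n)$ sampled neighbors each. So with probability $1-o(1)$ we can greedily choose $k$ of them with no sampled edge between them. The corresponding principal submatrix of $\tilde L$ is diagonal, and interlacing gives $\tilde\lambda_k\le ad=\lambda_k-\beta d$. Therefore

$$\beta d\,\|\tilde{\mathbf V}_k^Tv_k\|\le\|(\tilde L-\lambda_kI)v_k\|=\|(\tilde L-L)v_k\| .$$

The right side has second moment at most $2\lambda_k/p\le2d^2/K=o(d^2)$. Markov's inequality completes the proof. ∎

### A.11 Proof of Theorem 5.2

Take disjoint cliques $S_0,\dots,S_N$ of size $s=\delta+1$, and fix subsets $U_i\subseteq S_i$ of size $j$. For $i\ge1$, let $F_i$ be a perfect matching between $U_0$ and $U_i$. For $I\in\{1,\dots,N\}$, let $G_I$ consist of all the cliques and all the matchings except $F_I$. Its two components are $S_I$ and the complement, so $\rho=0$.

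**The eigenvalue $\lambda_3$.** For an edge set $F$, write $\mathcal D(F)=\sum_{e\in F}(b_e^Tx)^2$, and identify a clique with its edge set. Let $\bar x_i$ be the mean of $x$ on $U_i$. By convexity,

$$\sum_{v\in S_i}(x_v-\bar x_i)^2\le\mathcal D(S_i),\qquad j(\bar x_i-\bar x_0)^2\le\mathcal D(F_i).$$

Hence $\sum_{v\notin S_I}(x_v-\bar x_0)^2\le(2s/j)\,x^TLx$. So the large component has spectral gap at least $j/(2s)$, and the clique $S_I$ has gap $s$. The test vector $\mathbf 1_{S_i}-\mathbf 1_{S_{i'}}$, for distinct $i,i'\notin\{0,I\}$, gives $\lambda_3\le j/s$.

**The sample does not identify $I$.** Let $J$ be the set of $i\ge1$ for which no edge of $F_i$ is observed. The sample has the same likelihood under every $G_i$ with $i\in J$, and likelihood zero under the others. So, given the sample, $I$ is uniform on $J$.

Since $j\le4\delta\lambda_3$, we have $\pi_0:=(1-p)^j\ge e^{-2pj}\ge N^{-1/2}$. Also $|J|-1\sim\operatorname{Bin}(N-1,\pi_0)$. Any algorithm therefore identifies $I$ with probability at most

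$$\mathbb E|J|^{-1}\le1/(N\pi_0)\le N^{-1/2}.$$

**An accurate output identifies $I$.** The quantity $\|(I-\mathbf W\mathbf W^T)\mathbf C\|_F=\|\mathbf W\mathbf W^T-\mathbf C\mathbf C^T\|_F/\sqrt2$ is a metric on two-dimensional subspaces. The subspaces $\operatorname{span}\{\mathbf 1,\mathbf 1_{S_i}\}$ are at pairwise distance $\sqrt{1-N^{-2}}>2/\sqrt5$. So at most one of them lies within distance $1/\sqrt5$ of the output. ∎

## Appendix B: Useful Theorems

**Theorem B.1** (Chernoff). *Let $X$ be a sum of independent Bernoulli variables. Then $\Pr(X\le a\,\mathbb EX)\le e^{-h(a)\mathbb EX}$ for $a\in[0,1]$, and $h(1-t)\ge t^2/2$. Also $\Pr(X\ge b)\le2^{-b}$ for $b\ge6\,\mathbb EX$.*

**Theorem B.2** (Matrix Bernstein [21]). *Let $X_j$ be independent, centered, symmetric matrices of dimension at most $n$, with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then for $t\ge0$,*

$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

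**Theorem B.3** (Bandeira and van Handel [22, Theorem 1.1]). *Let $X$ be a symmetric $n\times n$ matrix whose entries $X_{uv}\sim N(0,b_{uv}^2)$, $u\le v$, are independent. Put $\sigma^2=\max_u\sum_vb_{uv}^2$ and $\sigma_*=\max_{u,v}|b_{uv}|$. Then $\mathbb E\|X\|\le3\sigma+15\sigma_*\sqrt{\log n}$.*

**Theorem B.4** (Finner [23]). *Attach independent random variables to the edges of a graph. If each $f_u\ge0$ depends only on the edges at the vertex $u$, then $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^2)^{1/2}$.*

The last tool is an expectation form of the intrinsic-dimension argument of [24, 25]. We use it together with the elementary inequality

$$e^X-I\preceq e^{\|X\|}X\qquad\text{for }X\succeq0.\tag{13}$$

**Lemma B.5.** *Let $X_j$ be independent symmetric matrices with $\mathbb E\operatorname{tr}X_j\ge0$. Suppose $\sum_j(\mathbb Ee^{X_j}-I)\preceq sS$, where $s\ge0$ and $S\succeq0$. Then $Z=\max\{0,\lambda_{\max}(\sum_jX_j)\}$ satisfies*

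$$\mathbb EZ\le s\max\{1,\|S\|\}+\log(8+2\operatorname{tr}S).$$

*Proof.* Put $X=\sum_jX_j$, $b=\max\{1,\|S\|\}$ and $\psi(t)=e^t-t-1\ge0$. By [21, Lemma 3.4],

$$\mathbb E\operatorname{tr}e^X\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$

Since $\log Y\preceq Y-I$, the right side is at most $\operatorname{tr}e^{sS}$. Using $\mathbb E\operatorname{tr}X\ge0$ and the convexity of $e^{st}-1$ on $[0,b]$,

$$\mathbb E\operatorname{tr}\psi(X)\le\operatorname{tr}(e^{sS}-I)\le e^{sb}\operatorname{tr}S .$$

For every real $t$ we have $e^{\max\{0,t\}}\le8+2\psi(t)$, as one checks separately for $t\le2$ and $t\ge2$. Thus $\mathbb Ee^Z\le e^{sb}(8+2\operatorname{tr}S)$, and Jensen's inequality finishes the proof. ∎
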